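\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\bf\Large The Limit Experiment for High-dimensional Model-free Inference and the Efficiency of Sufficient Dimension Association}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small
\noindent{\bf Abstract} Model-free tests for a predictor are used when the number $p$ of predictors far exceeds the sample size $n$ and the regression is not sparse. We determine how much information such data contain, for Gaussian or spherical predictors, $n\le p^{1-\epsilon}$, and an arbitrary regression of unknown orientation. No index structure or smoothness is assumed, and it is enough that the response takes polynomially many values. The data are asymptotically equivalent, in Le Cam's sense, to a marginal experiment together with an independent Gaussian shift. The shift is obtained explicitly by contracting inverse moments along trees. This gives the exact maximin power for testing conditional independence, and a conditional randomization test attains it. Against root-$n$ local alternatives the shift vanishes, so a marginal association test is efficient. Finally, every regression on the sphere with a bounded number of slices is indistinguishable from a multiple-index model with boundedly many indices. For $n\le p^{3/4-\delta}$, the indices can be taken to be those of sliced inverse regression.
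\end{quotation}

\section{Introduction}
Whether a predictor matters, given all the others, is hard to decide when predictors outnumber observations and the regression is neither sparse nor of known form. The regression function cannot then be estimated, and it is not obvious what the data can still say about it.

Ye, Rakshe and Liang (2024) approach this problem for Gaussian predictors, in the tradition of Cook (2004). They regress the predictor of interest on the others and test the covariances between the residual and the slice indicators of the response. They call these covariances the sufficient dimension association (SDA). The response follows a multiple-index model that need not be sparse. A coverage condition requires sliced inverse regression (SIR; Li, 1991) to span the whole central subspace. Their method raises three questions. How much is lost by using the other predictors only to form a residual? What can be detected when coverage fails? How restrictive is the index model itself?

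Existing optimality theory addresses such questions within particular models. Detection boundaries are known for linear models (Ingster et al., 2010) and single-index models (Lin et al., 2018). Kong and Valiant (2018) estimate explained variance from $n\ll p$ observations, using statistics indexed by paths. Damian et al.\ (2025) and Latourelle-Vigeant and Misiakiewicz (2026) study the recovery of a fixed number of indices, which requires at least order $p$ observations. For conditional independence, Katsevich and Ramdas (2022) identify the best conditional randomization test (Cand\`es et al., 2018) against a fully specified alternative. Niu et al.\ (2022) prove local optimality against partially linear alternatives when the regression can be estimated. To our knowledge, the limit experiment for $n\ll p$ has not been found even for general multiple-index models.

This article finds it for arbitrary regressions (Theorem \ref{thm:main}). The regressions may change with $p$ and may depend on all $p$ coordinates in any way. The result answers all three questions when $n\le p^{1-\epsilon}$. The best limiting power for testing one predictor at level $\alpha$ is
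\[
\Phi\big(\sqrt{\sigma^2+\mu^2}-z_\alpha\big),
\]
where $\sigma^2$ is the information in the marginal association and $\mu^2$ is an explicit sum over trees (Theorem \ref{thm:test}). The second term vanishes for local alternatives (Corollary \ref{cor:local}), but it can carry all the information when coverage fails. Moreover, on the sphere the index model cannot be refuted, because every regression with boundedly many slices looks like one (Theorem \ref{thm:index}).

Several ingredients have precedents. Inverse harmonic moments, with the norm of the predictor moved into the label, appear in Latourelle-Vigeant and Misiakiewicz (2026). Trees describe optimal low-degree estimators in Montanari and Wein (2022). Subgraph expansions of likelihood ratios against an unstructured null were obtained by Banerjee and Ma (2018) and Wee and Mao (2025). Skeja et al.\ (2026) compare two planted models through low-degree polynomials. Here both hypotheses may be far from independence, and the conclusion covers all tests. Our proof removes one observation at a time, as in the cavity method (Talagrand, 2011). It controls high degrees by averaging over random subspaces, a device used by Klartag and Regev (2011).

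Section \ref{sec:tree} gives the assumptions and defines the tree association. Section \ref{sec:inf} states the limit theorem and its consequences. Section \ref{sec:ex} works out an example in which coverage fails, and Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Tree Association}\label{sec:tree}
\subsection{Assumptions and notations}
All objects may change with $p$, and limits are taken as $p\to\infty$. We write $a\prec b$, or $a=O_\prec(b)$, if for every $\eta>0$ we have $|a|\le p^\eta b$ for large $p$. Products of fractional powers of measures are defined through densities, and $\Hel^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. For a tensor $B$, $\|B\|$ is the Frobenius norm and $B(v_1,\dots,v_j)$ is its contraction with vectors. A symmetric tensor is traceless if contracting two of its own indices gives zero.

Let $\gamma$ be the uniform distribution on the sphere of radius $\sqrt p$ in $\R^p$, and let $\|\cdot\|_k$ be the norm of $L^k(\gamma)$. A {\it regression} is a joint law $Q$ of $(x,y)$ with $x\sim\gamma$. The label $y$ lies in a standard Borel space and has law $\lambda$. Given $y$, the vector $x$ has density $f_y$ with respect to $\gamma$. We assume the following, for fixed $\kappa>0$ and $\epsilon\in(0,1)$.
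\begin{description}
\item[(C1)] Information condition: $\int\|f_y\|_2^2\,\lambda(dy)\le p^\kappa$.
\item[(C2)] Dimension condition: $n\le p^{1-\epsilon}$. We put $k_0=\lfloor1/\epsilon\rfloor$ and $\rho=n/p$.
\end{description}
Condition (C1) holds whenever $y=(S,Y)$, where $S$ is independent of $x$ and $Y$ takes at most $p^\kappa$ values. Indeed, the integral is then $\sum_h\E\{P(Y=h|x,S)^2/P(Y=h|S)\}$, and each term is at most one. A Gaussian predictor $W\sim N(0,I_p)$ is covered by setting $x=\sqrt p\,W/\|W\|$ and including $R=\|W\|$ in $S$.

To express that nothing is known about which directions matter, we observe
\[
(Ox_i,y_i),\qquad i=1,\dots,n,
\]
where the $(x_i,y_i)$ are independent draws from $Q$ and $O$ is an unknown orthogonal matrix. Let $P$ be the law of these data when $O$ is uniformly distributed. By invariance, testing between two such mixtures is the same as minimax testing over $O$. The Gram matrix of the $x_i$ and the labels form a sufficient statistic.

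\subsection{Measure of tree association}
Let $\Psi_j(x)$ be the orthogonal projection of $x^{\otimes j}$ onto the symmetric traceless tensors. Thus $\Psi_0=1$, $\Psi_1(x)=x$ and $\Psi_2(x)=xx^\top-I$. Put
\[
\Lambda_j[g]=\int g\,\Psi_j\,d\gamma,\qquad \Lambda_j(y)=\Lambda_j[f_y]=\E\{\Psi_j(x)\,|\,y\}.
\]
Let $\cT_k$ be the set of trees with vertices $1,\dots,k$. For $T\in\cT_k$, place $\Lambda_{\deg(a)}(y_a)$ at each vertex $a$ and contract one pair of indices along each edge. The resulting scalar $\tau_T(y_1,\dots,y_k)$ is the {\it tree association}. It does not depend on the orientation.

For two regressions $Q_b$ and $Q_c$, define
\begin{gather}
\sigma_{bc}^2=4n\,\Hel^2(\lambda_b,\lambda_c),\qquad
D_{T,bc}^2=\int(\tau_T^b-\tau_T^c)^2\,d\big(\sqrt{\lambda_b\lambda_c}\,\big)^{\otimes k},\nonumber\\
\mu_{bc}^2=\sum_{k=2}^{k_0}\frac{n^k}{k!\,p^{k-1}}\sum_{T\in\cT_k}D_{T,bc}^2.\label{eq:mu}
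\end{gather}

\subsection{Relationship to inverse regression}
For a single edge, $\tau_T=\E(x|y_1)^\top\E(x|y_2)$ is the Gram kernel of the SIR curve. For a path with three vertices,
\[
\tau_T=\E(x|y_1)^\top\,\E(xx^\top-I\,|\,y_2)\,\E(x|y_3),
\]
which evaluates the inverse second moment along the SIR directions. Larger trees iterate this operation. The quantity $\sigma_{bc}$ involves the labels only. When the label contains the residual of a predictor as well as the response, the SDA belongs to this marginal part.

\section{Statistical Inference}\label{sec:inf}
\subsection{Target of the analysis}
Fix $J\ge1$, regressions $Q_0,\dots,Q_J$, and positive weights $t_0,\dots,t_J$ with sum one. Let $P_{b,m}$ be the law of $m$ observations under $Q_b$ with uniform $O$. We study the Hellinger transforms
\[
\cH_m=\int\prod_bP_{b,m}^{\,t_b},\qquad h=\int\prod_b\lambda_b^{t_b}.
\]
For a finite family, convergence of the Hellinger transforms of all subfamilies is equivalent to convergence of the experiment (Le Cam and Yang, 2000). The transform is multiplicative over independent experiments. For Gaussian laws $N(\theta_b,I)$ it equals $\exp(-\frac12\sum_{b<c}t_bt_c\|\theta_b-\theta_c\|^2)$.

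\subsection{Theoretical properties}
We first show that inverse moments are small in Frobenius norm, however many directions the regression uses.

\begin{lemma}\label{lem:mom}
(i) If $f$ is a probability density with respect to $\gamma$ and $q$ is a polynomial of degree at most $j$, then
\[
\int q^2f\,d\gamma\le C_j\|q\|_2^2\log^j(e\|f\|_2).
\]
Under (C1), $\E\|\Lambda_j(y)\|^k\prec1$ for all fixed $j$ and $k$.

(ii) Let $B_1,B_2,\dots$ be finitely many symmetric traceless tensors. Contract each index either with an index of another tensor or with one of the independent vectors $x_1,x_2,\ldots\sim\gamma$, which may be used repeatedly. For a fixed pattern and fixed even $k$, the resulting scalar $\Theta$ satisfies $\E\Theta^k\le C\prod_a\|B_a\|^k$.
\end{lemma}

The Gram matrix shows a new predictor only through its projection on the span of the earlier ones. Let $U$ be an $m\times p$ matrix with orthonormal rows, let $\gamma_m$ be the law of $\xi=Ux$, and put $\cC_Ug(\xi)=\E\{g(x)|Ux=\xi\}$. Write $g_j$ for the component of $g\in L^2(\gamma)$ in the spherical harmonics of degree $j$.

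\begin{lemma}\label{lem:proj}
Let $m\le p^{1-\epsilon}$.

(i) There are linear maps $\cQ_j$, not depending on $U$, from symmetric $j$-tensors on $\R^m$ to polynomials of degree at most $j$, such that
\[
\cC_Ug_j=\cQ_j\big(U^{\otimes j}\Lambda_j[g]\big).
\]
Their ranges are mutually orthogonal in $L^2(\gamma_m)$. For fixed $j$,
\[
\int(\cQ_jB)^2d\gamma_m=\{1+O(p^{-\epsilon/2})\}\|B\|^2/j!.
\]

(ii) If $U$ is uniformly distributed, then for every $k$,
\[
\E\int\Big(\cC_U\sum_{j>k}g_j\Big)^2d\gamma_m\le\Big(\frac{m+k}{p-1}\Big)^{k+1}\|g\|_2^2.
\]
\end{lemma}

The main step computes the information supplied by one more observation.

\begin{lemma}\label{lem:step}
Assume (C1) for each $Q_b$, and (C2). If all $\sigma_{bc}$ and $\mu_{bc}$ are bounded, then
\[
\sum_{m<n}|\cH_{m+1}-(h-\chi_m)\cH_m|\to0,
\]
where
\[
\chi_m=\frac12\sum_{b<c}t_bt_c\sum_{k=2}^{k_0}\frac{(m/p)^{k-1}}{(k-1)!}\sum_{T\in\cT_k}D_{T,bc}^2.
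\]
\end{lemma}

Summing these increments gives the limit experiment. The boundedness assumption is no longer needed.

\begin{theorem}\label{thm:main}
Assume (C1) for each $Q_b$, and (C2). Then
\begin{equation}\label{eq:main}
\cH_n=h^n\exp\Big(-\frac12\sum_{b<c}t_bt_c\,\mu_{bc}^2\Big)+o(1).
\end{equation}
\end{theorem}

For two regressions, the data are therefore asymptotically equivalent to the labels $y_1,\dots,y_n$ and one independent number, distributed as $N(0,1)$ under $Q_0$ and as $N(\mu_{01},1)$ under $Q_1$. Since the sequences are arbitrary, the error in (\ref{eq:main}) is uniform over all regressions satisfying (C1).

\subsection{Hypothesis testing}\label{sec:test}
Let $X=(X_0,X_1,\dots,X_p)\sim N(0,\Sigma)$, with $\Sigma$ known and invertible, and let $Y$ take at most $p^\kappa$ values. Let $Z$ be the standardized residual of $X_0$ given $X_{-0}$, and let $W$ be $X_{-0}$ after whitening. The null hypothesis is that $Y$ is independent of $X_0$ given $X_{-0}$, with no other restriction on $Y$. Equivalently, $Z$ is independent of $(W,Y)$.

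Take any alternative and use the label $y=(Z,R,Y)$. Call this regression $Q_1$. Let $Q_0$ be obtained from it by replacing $Z$ with an independent copy. We drop the subscripts from $\sigma_{01}$, $\mu_{01}$ and $D_{T,01}$. Define
\[
\beta_n^*=\sup_\psi\,\inf_O\,\E_{Q_1,O}\,\psi,
\]
where $\psi$ ranges over all tests with level $\alpha\in(0,1)$ on the entire null. For the marginal part we use a Lindeberg condition. It holds trivially when $Z$ is independent of $(R,Y)$.
\begin{description}
\item[(C3)] With $u=d\lambda_1/d\lambda_0$, for every $\delta>0$, \ $n\int_{|u-1|>\delta}(\sqrt u-1)^2d\lambda_0\to0$.
\end{description}

\begin{theorem}\label{thm:test}
Assume (C2). If $\sigma^2+\mu^2\to\infty$, then $\beta_n^*\to1$. If $\sigma^2+\mu^2\to s^2<\infty$ and (C3) holds, then
\[
\beta_n^*\to\Phi(s-z_\alpha),
\]
where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The limit is attained by the conditional randomization test with statistic $L=dP_{1,n}/dP_{0,n}$.
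\end{theorem}

Under (C3), the best test based on the labels alone has power $\Phi(\sigma-z_\alpha)+o(1)$. Thus $\mu^2$ measures exactly what a marginal test loses. For local alternatives it loses nothing.

\begin{corollary}\label{cor:local}
Assume (C2). If $n\,\Hel^2(Q_0,Q_1)$ is bounded, then $\mu\to0$. In particular, suppose that $n\to\infty$ and
\[
dQ_1/dQ_0=1+n^{-1/2}\{Z\zeta(W,Y)+o(1)\},
\]
with the remainder in $L^2(Q_0)$ and $\zeta^2$ uniformly integrable. Let $g(R,Y)=\E(\zeta|R,Y)$, and suppose that $\E g^2\to s^2>0$. The test that rejects when
\[
\sum_iZ_ig(R_i,Y_i)>z_\alpha\Big\{\sum_ig(R_i,Y_i)^2\Big\}^{1/2}
\]
has level $\alpha$ on the entire null, and its power tends to $\lim\beta_n^*=\Phi(s-z_\alpha)$.
\end{corollary}

When $g$ depends only on the slice $Y$, the left side is a linear combination of the SDA estimates of Ye et al.\ (2024), computed from the true residuals. Neither an index model nor coverage is needed for its efficiency.

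\subsection{Testing the index model}
Now let $Q$ be a regression whose label takes at most $H$ values, with $H$ fixed. Attach a vector to each rooted tree with a label value at every vertex, as follows. If the root has label $y$ and its branches have vectors $v_1,\dots,v_j$, the vector is $\Lambda_{j+1}(y)(v_1,\dots,v_j,\cdot)$.

Let $V_r$ be the span of the vectors of trees with at most $r$ vertices. Then $V_0=\{0\}$, and $V_1$ is the SIR space. There are at most $4^{k-1}$ rooted trees with $k$ vertices, so $\dim V_r\le(4H)^r$. Let $Q^{(r)}$ be the multiple-index model in which the law of $y$ given $x$ is replaced by its law given the projection of $x$ on $V_r$.

\begin{theorem}\label{thm:index}
Fix $r\ge0$ and $\delta>0$, and let $n\le p^{1-1/(2r+2)-\delta}$. The total variation distance between the data laws under $Q$ and $Q^{(r)}$ tends to zero, uniformly in $Q$.
\end{theorem}

Consider any level $\alpha$ test of the hypothesis that $(4H)^r$ indices suffice. In this range its power, averaged over orientations, is at most $\alpha+o(1)$ against {\it every} regression. The model $Q^{(1)}$ satisfies the coverage condition, so the same conclusion holds for tests of coverage when $n\le p^{3/4-\delta}$.

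\section{An Example without Coverage}\label{sec:ex}
In the setting of Section \ref{sec:test}, let $Y\in\{-1,1\}$ and
\[
\E(Y|Z,W)=\phi(x)+\mathrm{sign}(Z)\,\vartheta(x).
\]
Here $\phi$ and $\vartheta$ are arbitrary functions with mean zero and $|\phi|+|\vartheta|\le1$. The variables $Z$, $R$ and $Y$ are independent. Every SDA therefore vanishes and $\sigma=0$, although $X_0$ is relevant whenever $\vartheta\ne0$.

Put $A_j=\Lambda_j[\phi]$ and $B_j=\Lambda_j[\vartheta]$. For $j\ge1$, we have $\Lambda_j^1(y)=Y\{A_j+\mathrm{sign}(Z)B_j\}$ and $\Lambda_j^0(y)=YA_j$. Hence $D_T^2$ is the sum of the squared contractions of $T$ over all ways of placing $A$ or $B$ at the vertices with at least one $B$. Whenever the limits below exist, Theorem \ref{thm:test} gives the power $\Phi(s-z_\alpha)$ with
\[
s^2=\begin{cases}
c^2\lim\{(A_1^\top B_1)^2+\|B_1\|^4/2\}&\text{if }n/p^{1/2}\to c,\\[2pt]
c^3\lim\,(A_1^\top B_2A_1)^2/2&\text{if }B_1=0\text{ and }n/p^{2/3}\to c.
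\end{cases}
\]
In the second case, the main effect of the other predictors is what makes the interaction detectable. If $A_1=B_1=0$, all tree associations vanish because every tree has a leaf. Then $\beta_n^*\to\alpha$ throughout (C2).

\section{Discussion}\label{sec:disc}
Under (C1) and (C2), a regression of unknown orientation is visible only through its label law and its associations on finitely many trees. This explains why marginal association is efficient locally, and it quantifies what remains when coverage fails. Several questions are not settled here.

{\it Proportional dimensions.} The proof uses that $n/p$ is polynomially small. When $n$ is comparable to $p$, trees of all sizes and graphs with cycles are expected to contribute.

{\it Unknown covariance.} Theorem \ref{thm:test} bounds the power of every procedure that estimates $\Sigma$, but we have shown attainability only for known $\Sigma$.

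{\it Computation and adaptation.} The test in Theorem \ref{thm:test} depends on the alternative, apart from its orientation, and involves an integral over the orthogonal group. We have not shown that a polynomial-time statistic attains the same constant when $\mu>0$.

{\it The role of the norm.} Theorem \ref{thm:index} requires finitely many label values. For Gaussian predictors it applies when the response depends on $W$ through its direction. Theorems \ref{thm:main} and \ref{thm:test} allow arbitrary dependence on $\|W\|$.

\appendix
\section{Proofs}
We use three standard results.
\begin{itemize}
\item A polynomial $q$ of degree at most $j$ satisfies $\|q\|_k\le(k-1)^{j/2}\|q\|_2$ for $k\ge2$. This holds under Gaussian measure and under $\gamma$ (Beckner, 1992), and hence under $\gamma_m$.
\item For $m\le p-4$, the total variation distance between $\gamma_m$ and $N(0,I_m)$ is at most $2(m+3)/(p-m-3)$ (Diaconis and Freedman, 1987).
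\item The Gram matrix $\Gamma$ of $m\le p^{1-\epsilon}$ independent draws from $\gamma$ satisfies
\begin{equation}\label{eq:gram}
\|\Gamma/p-I\|_{op}\le p^{-\epsilon/3}
\end{equation}
outside an event of probability smaller than every power of $1/p$ (Vershynin, 2012, Theorem 5.58).
\end{itemize}
For $z_b\ge0$, let $G(z)=\sum_bt_bz_b-\prod_bz_b^{t_b}$. Taylor expansion about the weighted mean gives
\begin{equation}\label{eq:gap}
G(z)=\{1+O(\delta)\}\,\tfrac12\sum_{b<c}t_bt_c(z_b-z_c)^2\quad\text{if }\max_b|z_b-1|\le\delta\le\tfrac12.
\end{equation}
By homogeneity and compactness, $G(z)\asymp\sum_{b<c}(\sqrt{z_b}-\sqrt{z_c})^2$ for all $z$. In particular, $1-h\asymp\sum_{b<c}\sigma_{bc}^2/n$.

\subsection{Proof of Lemma \ref{lem:mom}}
(i) Put $k=2+\log\|f\|_2$. H\"older's inequality, hypercontractivity, and interpolation between $L^1$ and $L^2$ give
\[
\int q^2f\,d\gamma\le\|q\|_{2k}^2\|f\|_{k/(k-1)}\le(2k)^j\|q\|_2^2\|f\|_2^{2/k}\le e^2(2k)^j\|q\|_2^2.
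\]
The norm $\|\Lambda_j[f]\|$ is the supremum of $\int fq_B\,d\gamma$ over symmetric traceless $B$ of norm one, where $q_B(x)=\langle B,x^{\otimes j}\rangle$ and $\|q_B\|_2^2\le j!$. Hence $\|\Lambda_j(y)\|\le C\log^{j/2}(e\|f_y\|_2)$. By (C1), $P(\|f_y\|_2^2>p^\kappa e^z)\le e^{-z}$ for $z\ge0$, which gives the moment bounds.

(ii) The function $\Theta^k$ is nonnegative and homogeneous of even degree in each $x_l$. Its mean is therefore at most its mean for standard Gaussian vectors. By Wick's formula, the latter is a sum of boundedly many full contractions of $k$ copies of the $B_a$. A contraction that joins two indices of the same copy is zero. For any other contraction, merge the tensors two at a time over all their shared indices. The Cauchy--Schwarz inequality then bounds it by the product of the norms. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:proj}}
(i) Let $\cP_j$ be the polynomials in $\xi$ of degree at most $j$. Given $\xi$, the remaining component of $x$ is uniform on a sphere of squared radius $p-\|\xi\|^2$. Its odd moments vanish and its even moments are multiples of powers of that quantity, so $\cC_Ug_j\in\cP_j$.

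The function $g_j$ is orthogonal to polynomials of lower degree. Thus, for $q\in\cP_j$ with symmetric leading tensor $C(q)$,
\[
\int q\,\cC_Ug_j\,d\gamma_m=\int g_j\,\langle C(q),(Ux)^{\otimes j}\rangle\,d\gamma=\langle C(q),U^{\otimes j}\Lambda_j[g]\rangle.
\]
Define $\cQ_jB$ as the element of $\cP_j$ that represents the functional $q\mapsto\langle C(q),B\rangle$ in $L^2(\gamma_m)$. It is orthogonal to $\cP_{j-1}$, and its squared norm is $\sup_q\langle C(q),B\rangle^2/\int q^2d\gamma_m$.

Under $N(0,I_m)$, this supremum is $\|B\|^2/j!$, by the Hermite expansion. The Cauchy--Schwarz inequality, hypercontractivity and the total variation bound show that the two integrals of $q^2$ differ by at most $C\sqrt{m/p}$ times their sum. This proves (i).

(ii) The map $g\mapsto(\cC_Ug)(Ux)$ averages $g$ over the orthogonal maps that fix the rows of $U$. It is thus an orthogonal projection that preserves each space of harmonics. By (i), its rank in degree $j$ is at most $\binom{m+j-1}{j}$. The harmonics of degree $j$ form an irreducible representation of dimension at least $\binom{p+j-2}{j}$. By Schur's lemma, the average of the projection over $U$ acts on them as a scalar, namely the rank divided by the dimension. This scalar is at most $\prod_{i<j}(m+i)/(p-1+i)$. Every factor is at most one, and the claim follows. \hfill$\Box$

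\subsection{Proof of Lemma \ref{lem:step}}
All estimates below are uniform over $m\le n$. We write $\theta$ for any factor of the form $1+O(p^{-\epsilon/4})$, and $c_*$ for a positive constant that may decrease from line to line.

\medskip\noindent{\it Step 1: weights.}
Let $\cD_m$ consist of the Gram matrix and labels of $m$ observations. Let $\langle\cdot\rangle_b$ denote conditional expectation given $\cD_m$ under $Q_b$. Let $w_m$ be the geometric mean, with exponents $t_b$, of the laws of $\cD_m$, and let $\bar\lambda=\prod_b\lambda_b^{t_b}$. Their total masses are $\cH_m\le1$ and $h\le1$.

For probability measures $\Pi_c$, a function $F\ge0$ and any single $b$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\int F\prod_c\Pi_c^{t_c}\le\Big(\int F^{1/t_b}d\Pi_b\Big)^{t_b}.
\end{equation}
So moment bounds and small probabilities obtained under one hypothesis carry over to these weights. In particular, $D_{T,bc}\prec1$ by Lemma \ref{lem:mom}.

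Fix a pair $b,c$ and omit it from the notation. Let $\bar D_T$ be defined as $D_T$ is, but with weight $\bar\lambda$. Both $\bar\lambda$ and $\sqrt{\lambda_b\lambda_c}$ lie pointwise between the smallest and the largest of the label densities. Since all the $\sigma$'s are bounded, the square roots of their $k$-fold products differ by $O(n^{-1/2})$ in $L^2$. Truncating $\tau_T^b-\tau_T^c$ at $p^\eta$ changes its norm under either weight by less than any power of $1/p$. Hence
\begin{equation}\label{eq:weight}
\bar D_T=D_T+O_\prec(n^{-1/2}).
\end{equation}

\medskip\noindent{\it Step 2: diagrams.}
A {\it diagram} $F$ is a forest without isolated vertices, in which some leaves are declared open and every edge has at least one closed endpoint. It has $e(F)$ edges and $o(F)$ open leaves. Its value $F^b$ is obtained by placing $x_1,\dots,x_{o(F)}$ at the open leaves, placing $\Lambda^b_{\deg(a)}(y_a')$ at each closed vertex $a$, and contracting. The $y_a'$ are extra labels, separate from $\cD_m$. Since $\|\Lambda_j(y)\|\le p^{j/2}$, we have $|F^b|\le p^{e(F)}$.

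For $m\ge o(F)$, define
\[
N_m(F)^2=\int\big(\langle F^b\rangle_b-\langle F^c\rangle_c\big)^2\,dw_m\prod_a\bar\lambda(dy_a'),
\]
and put $N_m(F)=0$ otherwise. Under each hypothesis the $x_i$ are independent draws from $\gamma$, independent of the extra labels. Lemma \ref{lem:mom}, Jensen's inequality and (\ref{eq:holder}) therefore give
\begin{equation}\label{eq:apriori}
N_m(F)\prec1
\end{equation}
for every fixed $F$. The same bound holds if one $x_i$ is placed at several open leaves.

Let $S_j$ be the star with a closed center and $j$ open leaves, with $S_0$ empty. If an open leaf of $F$ has been chosen, let $F_{+j}$ be obtained by closing that leaf and attaching $j$ new open leaves to it.

\medskip\noindent{\it Step 3: adding one observation.}
Let $\mathbf X$ have rows $x_1,\dots,x_m$, and put $U=\Gamma^{-1/2}\mathbf X$. Under each hypothesis, $U$ is uniformly distributed. If $(x,y)$ is a new observation, then $\cD_{m+1}$ is equivalent to $(\cD_m,y,\xi)$ with $\xi=Ux$. Given $(\cD_m,y)$, the density of $\xi$ with respect to $\gamma_m$ is
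\[
\ell_b=\langle\cC_Uf_y^b\rangle_b,\qquad\text{so that}\qquad w_{m+1}=\Big(\prod_b\ell_b^{t_b}\Big)\,w_m\otimes\bar\lambda\otimes\gamma_m.
\]

Let $F$ have $1\le e(F)<k_0$ and $1\le o(F)\le m+1$. By exchangeability, we may compute $N_{m+1}(F)$ with the new $x$ at the chosen leaf and $x_1,\dots,x_{o(F)-1}$ at the other open leaves. Then $F^b=x^\top v^b$, where $v^b$ does not depend on $(x,y)$. Its conditional mean given $\cD_{m+1}$ is $a_b/\ell_b$, where
\[
a_b=\langle\cC_Ug^b\rangle_b,\qquad g^b(x)=(x^\top v^b)f_y^b(x).
\]

We need the harmonic moments of $g^b$. If $q$ is harmonic and homogeneous of degree $j$, then $(x^\top v)q-\|x\|^2\partial_vq/(p+2j-2)$ is harmonic, as is seen by taking the Laplacian. Applying this in degrees $j$ and $j-1$ gives
\begin{align}
\Lambda_j[(x^\top v)f_y]={}&\Lambda_{j+1}(y)(v,\cdot)+\frac{jp}{p+2j-2}\,\mathrm{Sym}\{v\otimes\Lambda_{j-1}(y)\}\nonumber\\
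&-\frac{j(j-1)p}{(p+2j-2)(p+2j-4)}\,\mathrm{Sym}\{I\otimes\Lambda_{j-1}(y)(v,\cdot)\},\label{eq:three}
\end{align}
where Sym denotes symmetrization and terms with a zero coefficient are omitted.

Let $\ell_b^\circ$ and $a_b^\circ$ be obtained by keeping only the harmonics of degree at most $k_1$ in $f_y^b$ and $g^b$. The constant $k_1\ge k_0$ is chosen below. Let $\omega$ be the product of $w_m$, $\gamma_m$, and one copy of $\bar\lambda$ for $y$ and for each extra label. Let $\Pi_b$ be the corresponding product of probability measures under hypothesis $b$, still with $\xi\sim\gamma_m$. Put
\[
\delta_{m,bc}=\|\ell_b^\circ-\ell_c^\circ\|_{L^2(w_m\otimes\bar\lambda\otimes\gamma_m)}.
\]
We claim that
\begin{align}
\cH_{m+1}&=h\cH_m-\frac{\theta}{2}\sum_{b<c}t_bt_c\,\delta_{m,bc}^2+O(p^{-2}),\label{eq:H}\\
N_{m+1}(F)&=\theta\,\|a_b^\circ-a_c^\circ\|_{L^2(\omega)}+O_\prec(\delta_m+p^{-1}).\label{eq:N}
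\end{align}

First consider the low degrees. On the event (\ref{eq:gram}),
\[
\|U^{\otimes j}\Lambda_j(y)\|^2\le(2/p)^j\sum_{l_1,\dots,l_j\le m}\Lambda_j(y)(x_{l_1},\dots,x_{l_j})^2.
\]
By Lemma \ref{lem:mom}, all moments of $\rho^{-j/2}\|U^{\otimes j}\Lambda_j(y)\|$ are $\prec1$. So are all moments of $\|v^b\|$, whose square is itself a contraction. Lemma \ref{lem:proj}(i), identity (\ref{eq:three}) and hypercontractivity in $\xi$ now show that all moments of $\rho^{-1/2}(\ell_b^\circ-1)$ and of $a_b^\circ$ under $\Pi_b$ are $\prec1$.

Next consider the high degrees. Apply Lemma \ref{lem:proj}(ii) to $f_y^b$ and to its products with the $p$ coordinate functions, and use $\|v^b\|\le p^{k_0}$. The second moments of $\ell_b-\ell_b^\circ$ and $a_b-a_b^\circ$ under $\Pi_b$ are then $O(p^{2k_0+1+\kappa-\epsilon k_1})$.

Put $K=2k_0+4$ and fix $\eta>0$. Let $\mathcal G$ be the set on which, for every hypothesis $b$,
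\[
|\ell_b^\circ-1|\le p^{-\epsilon/4},\qquad|a_b^\circ|\le p^\eta,\qquad|\ell_b-\ell_b^\circ|+|a_b-a_b^\circ|\le p^{-K}.
\]
By Markov's inequality and (\ref{eq:holder}), we can choose $k_1$, independently of $\eta$, so that $\omega(\mathcal G^c)=O(p^{-4K})$. Both $\ell_b$ and $\ell_b^\circ$ integrate to one in $\xi$, and therefore
\[
\int_{\mathcal G^c}\ell_b\,d\omega\le\int_{\mathcal G^c}|\ell_b^\circ|\,d\omega+p^{-K}=O(p^{-K}).
\]
Since $\prod_b\ell_b^{t_b}\le\sum_bt_b\ell_b$, the set $\mathcal G^c$ also has weight $O(p^{-K})$ in the system with $m+1$ observations. We have $|a_b/\ell_b|\le p^{k_0}$, and the low-degree parts have fourth moments $\prec1$. Thus $\mathcal G^c$ contributes $O(p^{-2})$ to each integral in (\ref{eq:H}) and to each squared norm in (\ref{eq:N}).

To get (\ref{eq:H}), take no extra labels, write $h\cH_m-\cH_{m+1}=\int G(\ell_0,\dots,\ell_J)\,d\omega$, and use (\ref{eq:gap}) on $\mathcal G$. To get (\ref{eq:N}), note that $\prod_b\ell_b^{t_b}=\theta$ on $\mathcal G$ and that
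\[
\frac{a_b}{\ell_b}-\frac{a_c}{\ell_c}=\frac{a_b-a_c}{\ell_b}+\frac{a_c(\ell_c-\ell_b)}{\ell_b\ell_c}.
\]

\medskip\noindent{\it Step 4: a recursion for diagrams.}
By Lemma \ref{lem:proj}(i),
\[
\|a_b^\circ-a_c^\circ\|^2_{L^2(\omega)}=\theta\sum_{j=0}^{k_1}\frac1{j!}\int\big\|\langle U^{\otimes j}\Lambda_j[g^b]\rangle_b-\langle U^{\otimes j}\Lambda_j[g^c]\rangle_c\big\|^2d\omega.
\]
Substitute (\ref{eq:three}). Its third term contributes $O_\prec(\sqrt m/p)$ to the norm, because $U^{\otimes2}I=I_m$. In the other two terms, $\Gamma$ is a function of $\cD_m$, so $(\Gamma^{-1/2})^{\otimes j}$ can be taken outside the conditional means. By (\ref{eq:gram}), replacing it with $p^{-j/2}$ changes the norm by a factor $\theta$. The event where (\ref{eq:gram}) fails is negligible, since all these quantities are polynomially bounded.

It remains to sum over the entries, which are indexed by $(l_1,\dots,l_j)\in\{1,\dots,m\}^j$. Call a tuple regular if its members are distinct and at least $o(F)$. There are $(m-o(F)+1)_j$ regular tuples, where $(m)_j=m(m-1)\cdots(m-j+1)$. There are $O(n^{j-1})$ other tuples, and by the remark after (\ref{eq:apriori}) they contribute $O_\prec(\rho^j/n)$ to the squared norm.

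At a regular tuple, the first term of (\ref{eq:three}) is a value of $F_{+j}$. The second is a bounded multiple of an average of values of the disjoint union $F\sqcup S_{j-1}$. Exchangeability and the triangle inequality turn (\ref{eq:N}) into
\begin{align}
N_{m+1}(F)={}&\theta\Big\{\sum_{j=0}^{k_1}\frac{(m-o(F)+1)_j}{j!\,p^j}N_m(F_{+j})^2\Big\}^{1/2}\nonumber\\
&+O_\prec\Big(n^{-1/2}+\delta_m+\max_{1\le j\le k_1}\rho^{j/2}N_m(F\sqcup S_{j-1})\Big).\label{eq:rec}
\end{align}
Apply the same calculation to $f_y^b$ in place of $g^b$. The terms with $j=0$ cancel, and we obtain
\begin{equation}\label{eq:delta}
\delta_m=\theta\Big\{\sum_{j=1}^{k_1}\frac{(m)_j}{j!\,p^j}N_m(S_j)^2\Big\}^{1/2}+O_\prec\big(\sqrt{\rho/n}\,\big).
\end{equation}

\medskip\noindent{\it Step 5: solving the recursion.}
Suppose first that $n<p^{1/3}$. Then (\ref{eq:apriori}) and (\ref{eq:delta}) give $\sum_m\delta_m^2\prec n^2/p\to0$, and likewise $\sum_m\chi_m\to0$. The lemma follows from (\ref{eq:H}). From now on let $n\ge p^{1/3}$, and put
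\[
\cN_m(F)=n\rho^{e(F)}N_m(F)^2,\qquad M=1+\max_{m\le n}\ \max_{1\le e(F)<k_0}\cN_m(F).
\]
If $e(F)\ge k_0$, then (\ref{eq:apriori}) gives $\cN_m(F)\prec p^{1-(k_0+1)\epsilon}$, so $\cN_m(F)=O(p^{-c_*})$. Hence $n\delta_m^2=O(M)$ by (\ref{eq:delta}).

We have $e(F_{+j})=e(F)+j$, $e(F\sqcup S_{j-1})=e(F)+j-1$ and $e(F)\ge1$. Multiplying (\ref{eq:rec}) by $\{n\rho^{e(F)}\}^{1/2}$ therefore gives
\begin{equation}\label{eq:rec2}
\cN_{m+1}(F)^{1/2}=\theta\Big\{\sum_{j=0}^{k_1}\frac{(m-o(F)+1)_j}{j!\,n^j}\cN_m(F_{+j})\Big\}^{1/2}+O_\prec\big(\sqrt{\rho M}\,\big).
\end{equation}

If $F$ has no open leaves, then $F^b$ is the product of $\tau_T^b$ over its components $T$. Telescoping the difference of the two products gives $\cN_m(F)\prec\sum_Tn\rho^{e(T)}\bar D_T^2$. For $e(F)<k_0$ this is $\prec1$, by (\ref{eq:weight}) and the boundedness of $\mu$.

Each $F_{+j}$ has either more edges than $F$, or the same number of edges and fewer open leaves. After boundedly many applications of (\ref{eq:rec2}), every remaining diagram is therefore closed or has at least $k_0$ edges. It follows that $M\prec1+\rho M$. Since $M$ is finite and $\rho\le p^{-\epsilon}$, we conclude that $M\prec1$. This holds for every pair $b,c$, so (\ref{eq:H}) gives $\cH_{m+1}-\cH_m=O_\prec(1/n)$.

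We can now square (\ref{eq:rec2}) and (\ref{eq:delta}). For $m$ larger than a constant,
\begin{gather*}
\cN_{m+1}(F)=\sum_{j=0}^{k_1}\frac{(m/n)^j}{j!}\cN_m(F_{+j})+O(p^{-c_*}),\\
n\delta_m^2=\sum_{j=1}^{k_1}\frac{(m/n)^j}{j!}\cN_m(S_j)+O(p^{-c_*}).
\end{gather*}
Start from the stars, close the open leaves in breadth-first order, and discard diagrams with at least $k_0$ edges. Every ordered rooted tree $T$ with $2\le k\le k_0$ vertices arises exactly once. Up to $O(p^{-c_*})$, its contribution is
\[
\frac{(m/n)^{k-1}}{\prod_ad_a!}\;n\rho^{k-1}\,\cH_m\bar D_T^2,
\]
where $d_a$ is the number of children of $a$.

An ordered rooted tree has $k!$ labelings. A member of $\cT_k$ has $k$ choices of root, each with $\prod_ad_a!$ orderings. The sum over ordered rooted trees with weights $1/\prod_ad_a!$ thus equals $1/(k-1)!$ times the sum over $\cT_k$. Using (\ref{eq:weight}), we obtain
\[
\delta_m^2=\cH_m\sum_{k=2}^{k_0}\frac{(m/p)^{k-1}}{(k-1)!}\sum_{T\in\cT_k}D_T^2+o(1/n).
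\]
The boundedly many small values of $m$ contribute $O_\prec(1/n)$ in total. Substitution in (\ref{eq:H}) proves the lemma. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}
It is enough to argue along subsequences. Let $I_n=\max_{b,c}(\sigma_{bc}^2+\mu_{bc}^2)$, regarded as a function of $n$ with $k_0$ fixed.

Suppose that $I_n$ is bounded. Lemma \ref{lem:step} gives $\cH_n=\prod_{m<n}(h-\chi_m)+o(1)$. If $n$ is bounded, all $\chi_m$ and $\mu_{bc}$ tend to zero and (\ref{eq:main}) follows. If $n\to\infty$, then $1-h$ and $\chi_m$ are $O(1/n)$, and
\[
\sum_{m<n}\chi_m=\frac12\sum_{b<c}t_bt_c\mu_{bc}^2+o(1).
\]
This again gives (\ref{eq:main}).

Suppose that $I_n\to\infty$. We have $I_1\le9$ for large $p$, and $I_{m+1}\le2^{k_0}I_m$. For any fixed $B>9$, there is therefore $n'\le n$ with $B\le I_{n'}\le2^{k_0}B$. By the bounded case, $\cH_{n'}$ and the main term of (\ref{eq:main}) at $n'$ are both at most $e^{-cB}+o(1)$, for a constant $c>0$. Both are nonincreasing in the sample size. Letting $B\to\infty$ shows that both sides of (\ref{eq:main}) tend to zero. \hfill$\Box$

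\subsection{Proof of Theorem \ref{thm:test}}
Write $P_b=P_{b,n}$, and let $\mathcal F$ be generated by the observed values of $(W,Y)$. The laws $P_0$ and $P_1$ agree on $\mathcal F$. Since $Y$ is discrete, $L$ exists, and we can choose a version with $\E_0(L|\mathcal F)=1$ everywhere. Under every null, the $Z_i$ are independent standard normal variables, independent of $\mathcal F$. So the test that rejects when $L\ge1/\alpha$ is valid, and so is the conditional randomization test. Both are invariant under rotations of $W$, so their power does not depend on $O$.

If $\sigma^2+\mu^2\to\infty$, Theorem \ref{thm:main} gives $\E_0\sqrt L\to0$. Then $P_1(L<1/\alpha)\le\alpha^{-1/2}\E_0\sqrt L\to0$.

Now let $\sigma^2+\mu^2\to s^2$ and assume (C3). Fix $t\in(0,1/2)$ and let $h=\int u^td\lambda_0$. By (\ref{eq:gap}) and (C3), $h^n=\exp\{-t(1-t)\sigma^2/2\}+o(1)$. Theorem \ref{thm:main} gives
\begin{equation}\label{eq:mgf}
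\E_0L^t\to\exp\{-t(1-t)s^2/2\}.
\end{equation}
Convergence of moment generating functions on an open interval, to that of a probability law, implies weak convergence; this follows by tilting at an interior point. Thus $\log L$ converges to $N(-s^2/2,s^2)$ under $P_0$, and $P_1$ is contiguous to $P_0$. Since $P_0$ is a mixture of null laws, the Neyman--Pearson lemma and Le Cam's third lemma give $\limsup\beta_n^*\le\Phi(s-z_\alpha)$.

For attainment, we show that $\E_0(L^t|\mathcal F)$ concentrates. Add an independent standard normal $Z'$ to the label, and let $Q_2$ be $Q_1$ with $Z$ and $Z'$ exchanged. With weights $(1-2t,t,t)$, the Hellinger transform of the three data laws is $\E_0\{\E_0(L^t|\mathcal F)^2\}$. We evaluate it by Theorem \ref{thm:main}.

The label transform is $h'=\E\varphi^2$, where $\varphi=\E_0(u^t|R,Y)\in[0,1]$ and $\E\varphi=h$. Since $\E_0(u|R,Y)=1$, we have, for small $\delta$,
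\[
1-\varphi\le C\delta^2+C\,\E_0\{(\sqrt u-1)^2\,1(|u-1|>\delta)\,|\,R,Y\}.
\]
Therefore $h'-h^2\le\E(1-\varphi)^2\le C\delta^2(1-h)+o(1/n)$ for every small $\delta$. It follows that $h'^n=h^{2n}+o(1)$.

For the tree terms, $\mu_{01}=\mu_{02}=\mu$. As in (\ref{eq:weight}), we may truncate each $\tau_T^b$ at $p^\eta$ and replace all label weights by $\lambda_0$, at a cost of $O(p^\eta n^{-1/2})$ in $L^2$. Condition on the values of $(R,Y)$ at the vertices. By multilinearity, the conditional mean of $\tau_T^1$ under $\lambda_1$ is $\tau_T^0$. Changing $\lambda_1$ to $\lambda_0$ moves the conditional mean of the truncated function by $O(p^\eta n^{-1/2})$ in $L^2$.

Under $\lambda_0$, the functions $\tau_T^1$ and $\tau_T^2$ are conditionally independent and identically distributed. Hence $D_{T,12}=\sqrt2D_T+O_\prec(n^{-1/2})$, and $\mu_{12}^2=2\mu^2+o(1)$. Theorem \ref{thm:main} now gives
\[
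\E_0\{\E_0(L^t|\mathcal F)^2\}=h^{2n}\exp\{-t(1-2t)\mu^2-t^2\mu^2\}+o(1)=(\E_0L^t)^2+o(1).
\]

Thus (\ref{eq:mgf}) also holds conditionally on $\mathcal F$, in probability. Passing to subsequences along which it holds almost surely for rational $t$, we see that the conditional law of $\log L$ converges in probability to $N(-s^2/2,s^2)$. If $s>0$, the conditional critical value converges to the unconditional one, and contiguity gives the power $\Phi(s-z_\alpha)$. If $s=0$, the total variation distance between $P_0$ and $P_1$ tends to zero, and the power tends to $\alpha$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:local}}
Factor $f_y^0-f_y^1$ as a difference of squares. The Cauchy--Schwarz inequality and Lemma \ref{lem:mom}(i) give
\[
\|\Lambda_j^0(y)-\Lambda_j^1(y)\|\le C\,\Hel(f_y^0,f_y^1)\log^{j/2}(e\|f_y^0\|_2+e\|f_y^1\|_2).
\]
The logarithm is $O(\log p)$ outside a set whose $\sqrt{\lambda_0\lambda_1}$-measure is any prescribed power of $1/p$. Also,
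\[
\Hel^2(Q_0,Q_1)=\Hel^2(\lambda_0,\lambda_1)+\int\Hel^2(f_y^0,f_y^1)\,d\sqrt{\lambda_0\lambda_1}.
\]
Changing the tensors of $T$ one at a time gives $D_T^2\prec\Hel^2(Q_0,Q_1)+p^{-2}$. Hence $\mu^2\prec n/p\to0$.

Under the stated expansion, conditioning on the label gives $u=1+n^{-1/2}\{Zg+o(1)\}$ in $L^2(\lambda_0)$. Therefore (C3) holds, $\sigma^2\to s^2$, and the log-likelihood ratio of the labels is $n^{-1/2}\sum_iZ_ig(R_i,Y_i)-s^2/2+o_P(1)$. Le Cam's third lemma gives the power, and Theorem \ref{thm:test} identifies it with $\lim\beta_n^*$. The level is valid because, under any null, the sum is conditionally normal given $\mathcal F$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:index}}
Write $V=V_r$, and let $\Lambda_j'(y)$ be the inverse moments of $Q^{(r)}$. The two regressions have the same label law, and both satisfy (C1).

Let $v_1,\dots,v_j\in V$. The function $\Psi_j(x)(v_1,\dots,v_j)$ is invariant under the orthogonal maps that fix $V$ pointwise, so it depends only on the projection of $x$ on $V$. Hence $\Lambda_j'(y)$ and $\Lambda_j(y)$ agree on $V^j$. The vector $\Lambda'_{j+1}(y)(v_1,\dots,v_j,\cdot)$ is fixed by the same maps, so it lies in $V$. It is therefore the projection on $V$ of $\Lambda_{j+1}(y)(v_1,\dots,v_j,\cdot)$.

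By induction, the two regressions attach the same vector to every rooted tree with at most $r$ vertices. A tree with at most $2r+1$ vertices has a vertex all of whose branches have at most $r$ vertices. Evaluating the contraction at that vertex shows that the two tree associations coincide.

We may assume that $\epsilon=1/(2r+2)+\delta$ is less than one. Then $k_0\le2r+1$, so $h=1$ and $\mu_{01}=0$. Theorem \ref{thm:main} with $t_0=t_1=1/2$ shows that the Hellinger affinity tends to one. The sequence of regressions was arbitrary, so the convergence is uniform. \hfill$\Box$

\section*{References}
{\small
\begin{description}
\item Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.
\item Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. {\it Proc. Natl. Acad. Sci. USA}, 89:4816--4819.
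\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. {\it J. R. Stat. Soc. B}, 80:551--577.
\item Cook, R. D. (2004). Testing predictor contributions in sufficient dimension reduction. {\it Ann. Statist.}, 32:1062--1092.
\item Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\item Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 23:397--423.
\item Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. {\it Electron. J. Stat.}, 4:1476--1526.
\item Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. {\it Electron. J. Stat.}, 16:6348--6394.
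\item Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. {\it Proc. 43rd ACM Symposium on Theory of Computing}.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\item Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
\item Le Cam, L. and Yang, G. L. (2000). {\it Asymptotics in Statistics: Some Basic Concepts}, 2nd edition. Springer.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. {\it J. Amer. Statist. Assoc.}, 86:316--327.
\item Lin, Q., Zhao, Z. and Liu, J. S. (2018). Global testing under the sparse alternatives for single index models. arXiv:1805.01820.
\item Montanari, A. and Wein, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.
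\item Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2022). Reconciling model-X and doubly robust approaches to conditional independence testing. arXiv:2211.14698.
\item Skeja, A., Guti\'errez Espinoza, D., Skerman, F. and Wein, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
\item Talagrand, M. (2011). {\it Mean Field Models for Spin Glasses}, Volume I. Springer.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In {\it Compressed Sensing: Theory and Applications}. Cambridge University Press.
\item Wee, T. L. H. and Mao, C. (2025). Cluster expansion of the log-likelihood ratio: optimal detection of planted matchings. arXiv:2512.14567.
\item Ye, S., Rakshe, S. and Liang, Y. (2024). High-dimensional statistical inference and variable selection using sufficient dimension association. arXiv:2410.19031.
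\end{description}}

\end{document}
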